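# Approximate max flow on small depth networks without blocking flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Cohen's theorem on parallel approximate maximum flow. The input is a directed acyclic network with $m$ edges and known depth $r$, and the goal is a flow of value at least $(1-\epsilon)$ times the maximum. Our algorithm repeats a single rule: a vertex that receives more than it sends multiplies its label by a fixed factor. It uses no residual graphs, blocking flows, path counts or matrix multiplication. On an EREW PRAM with unit-cost arithmetic it runs deterministically in $O(r^2\epsilon^{-2}\log^2 m)$ time with $O(m/\log m)$ processors and $O(m)$ space. The same algorithm gives, and improves, both of Cohen's resource bounds.

## 1. Introduction

Let $G=(V,E)$ be a directed acyclic graph with $n$ vertices, $m$ edges, capacities $u_e\ge0$, a source $s$ and a sink $t$. The *depth* $r$ is the largest number of edges on an $s$-$t$ path. Vertices other than $s$ and $t$ are *internal*. We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the sets of edges entering and leaving $v$, and $f(F)=\sum_{e\in F}f_e$ for $F\subseteq E$. A *flow* is a vector $0\le f\le u$ with $f(\mathrm{in}(v))=f(\mathrm{out}(v))$ at every internal vertex. Its *value* $|f|$ is the net amount entering $t$, and $M^*$ is the largest value of a flow.

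Cohen [4] showed that $M^*$ can be approximated quickly in parallel when the depth is small. As in her work, the algorithm is given $r$ and $0<\epsilon<1$, and an arithmetic operation or comparison has unit cost. The quantity $M(n)\ge n^2$ is the cost of multiplying two $n\times n$ matrices. The bound that involves it refers to graphs without parallel edges.

**Theorem 1.1 (Cohen [4])** *A deterministic EREW PRAM algorithm finds a flow of value at least $(1-\epsilon)M^*$ within either of the following bounds:*

i. *$O(r^3\epsilon^{-3}\log^2m\log(m\epsilon^{-1}))$ time, $O(m/r)$ processors and $O(m)$ space;*

ii. *$O(r^2\epsilon^{-2}\log^3m\log(r\epsilon^{-1})\log(m\epsilon^{-1}))$ time, $M(n)$ processors and $O(M(n))$ space.*

The proof in [4] has several layers. It relates the value of a flow to the length of a shortest augmenting path, and adapts Dinic's algorithm to approximate blocking flows. It computes these blocking flows by repeated path counting inside a capacity scaling loop, and for part ii it counts paths by matrix multiplication. Later parallel algorithms for more general problems [7, 8] also use path counts and blocking flows. For instance, the length-constrained flow algorithm of Haeupler, Hershkowitz and Saranurak [7] takes $\tilde O(r^{17}\epsilon^{-9})$ time for length bound $r$. In the sequential setting, Mai, Peng, Rao and Vazirani [13] extended the blocking flow approach on small depth networks to concave objectives.

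We obtain both parts of Theorem 1.1 from one loop, which proves the following stronger statement in the same model.

**Theorem 1.2** *Given an acyclic network, its depth $r$, and $0<\epsilon<1$, a flow of value at least $(1-\epsilon)M^*$ can be found deterministically on an EREW PRAM with $p$ processors, for any $1\le p\le m$, in*
$$O\big(r^2\epsilon^{-2}\,(m/p+\log m)\log m\big)$$
*time and $O(m)$ space.*

The algorithm starts from a flow $f^0$ and keeps a positive label $z_v$ at each vertex. An edge $e=(v,w)$ carries the amount $\min\{u_e,\,f^0_e z_v/z_w\}$. In each iteration the source raises its label by a small factor, and so does every internal vertex whose inflow exceeds its outflow. The analysis rests on two facts.

- No vertex ever gets far out of balance, because its neighbors cannot move faster than it does.
- Once the label of the source is large, any true flow close to the edge amounts is nearly maximum. This follows by summing one inequality over the edges.

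The closest earlier work is the proportional allocation algorithm of Agrawal, Zadimoghaddam and Mirrokni [1], which approximates fractional bipartite allocation in $O(\epsilon^{-2}\log n)$ rounds. Our update rule and the first fact are adapted from their algorithm and their Lemma 1. Lavastida, Moseley, Ravi and Xu [10] extended proportional allocation to acyclic networks with vertex capacities. They route flow by proportional splitting, as our last step does, but their time bound is exponential in the depth.

Li [11] and Li and Wice [12] also let vertex potentials determine an approximately conserved flow. The second fact plays the role of Lemma 8 in [12], which gives a constant-factor guarantee for a different edge function. Their potentials are found sequentially, with a dynamic minimum ratio cut data structure. Raising a vertex that has an excess goes back to push-relabel [6], and local balancing for approximate flows to Awerbuch and Leighton [2, 3]. Scaling an edge by a ratio of vertex labels is familiar from matrix balancing [14]. Cohen herself proposed replacing the blocking flow phases by repeated updates of weights [4, Section 8].

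What we add is a combination of these ideas that works on any acyclic network. The capacity is built into the edge function, and the process starts from an exact flow that is not too small on any edge. Every internal vertex is then nearly balanced at all times, and the analysis has no exceptional vertices or level sets.

In Section 2 we fix the parallel routines and record two properties of flows. In Section 3 we construct $f^0$ and prove the second fact. In Section 4 we state the algorithm, prove the first fact, and deduce the theorems.

## 2. Preliminaries

The network is given as a list of edges, with no isolated vertices. Logarithms in resource bounds are taken to be at least 1.

**Local steps.** The only parallel routine we use is the segmented prefix computation. On an array of length $m$ it takes $O(m/p+\log m)$ time and $O(m)$ space on a $p$-processor EREW PRAM [9]. We first make two cross-linked copies of the edge list, sorted by tail and by head. Binary radix sort does this with $O(\log m)$ prefix computations.

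In a *local step*, every vertex takes a sum or a maximum over its incoming or outgoing edges and hands a value to its incident edges. Each vertex and edge may also perform $O(1)$ operations. With the sorted lists, a local step costs $O(1)$ prefix computations.

**Pruning.** Delete the edges of capacity 0, and then all edges and vertices that lie on no $s$-$t$ path. Since $G$ is acyclic, an edge $(v,w)$ lies on such a path exactly when $s$ reaches $v$ and $w$ reaches $t$, each within $r$ edges. Hence $O(r)$ local steps suffice, and $M^*$ does not change. If no edge remains, the zero flow is maximum.

From now on $G$ is the pruned network and $m$ is its number of edges. No edge enters $s$ or leaves $t$, every internal vertex has incoming and outgoing edges, and every path has at most $r$ edges.

**Passes.** A *forward pass* solves a recurrence that gives the values on $\mathrm{out}(v)$ in terms of a sum or maximum of the values on $\mathrm{in}(v)$. It takes $O(r)$ local steps: evaluate the recurrence at all vertices simultaneously, $r$ times. After $i$ evaluations, an edge has its correct value if all paths ending with it have at most $i$ edges. A *backward pass* is symmetric.

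**Path decomposition.** Every flow $\phi$ is a sum of at most $m$ flows, each along a single $s$-$t$ path. Indeed, by conservation and acyclicity, an edge with positive flow extends to an $s$-$t$ path of such edges. Subtracting the smallest amount on this path empties an edge, and we repeat. It follows that, for any real numbers $y_v$ $(v\in V)$,
$$\sum_{e\in E}\phi_e\le r|\phi| \qquad\text{and}\qquad \sum_{e=(v,w)\in E}\phi_e\,(y_v-y_w)=(y_s-y_t)\,|\phi| , \tag{1}$$
since both statements hold for a flow along one path.

## 3. Obtaining a near-maximum flow

Throughout, $f^*$ denotes a maximum flow.

### 3.1. The base flow

The *width* of a path is the smallest capacity on it.

**Definition 3.1** For each edge $e$, let $P_e$ be a widest $s$-$t$ path through $e$, and let $U_e>0$ be its width. The *base flow* $f^0$ is the average of the $m$ flows obtained by sending $U_e$ units along $P_e$.

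**Proposition 3.2** *The vector $f^0$ is a flow, and every edge $e$ satisfies $f^0_e>0$ and $f^*_e\le m^2f^0_e$.*

**Proof:** An average of flows is a flow, and $f^0_e\ge U_e/m$. Decompose $f^*$ into at most $m$ paths. Each path through $e$ carries at most $U_e$, so $f^*_e\le mU_e\le m^2f^0_e$. ∎

**Complexity of computing the base flow.** Four passes suffice. Let $a_e$ be the largest width of a path from $s$ that ends with $e$. Then $a_e=u_e$ on $\mathrm{out}(s)$, and for internal $v$,
$$a_e=\min\{u_e,\ \max_{e'\in\mathrm{in}(v)}a_{e'}\}\qquad(e\in\mathrm{out}(v)).$$
This is a forward pass. A backward pass gives the largest width $b_e$ of a path to $t$ that begins with $e$, and $U_e=\min\{a_e,b_e\}$. Each internal vertex selects an incoming edge of largest $a$ and an outgoing edge of largest $b$. We obtain $P_e$ by extending $e$ backward along selected incoming edges and forward along selected outgoing edges.

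These paths need not be listed. Let $A_e$ be the sum of $U_{e'}$ over the edges $e'$ such that $e$ comes strictly before $e'$ on $P_{e'}$. If $e$ is the selected incoming edge of $v$, then
$$A_e=\sum_{e'\in\mathrm{out}(v)}(U_{e'}+A_{e'}),$$
and otherwise $A_e=0$. This is a backward pass. A forward pass gives the corresponding sum $B_e$ with "after" in place of "before". Finally, $f^0_e=(A_e+U_e+B_e)/m$.

### 3.2. Using vertex labels

**Definition 3.3** Positive *labels* $z_v$ $(v\in V)$ *induce* the edge amounts
$$g_e=\min\{u_e,\ f^0_e\,z_v/z_w\}\qquad(e=(v,w)\in E).$$

These amounts are positive and respect the capacities, but they need not be conserved.

**Proposition 3.4** *Let $g$ be induced by labels with $z_s>z_t=1$. If $f$ is a flow with $f\le g\le\gamma f$ for some $\gamma\le2$, then*
$$\gamma|f|\ \ge\ \Big(1-\frac{2r\ln(2m)}{\ln z_s}\Big)M^* .$$

**Proof:** For $e=(v,w)$ put $x_e=\ln z_v-\ln z_w$, so that $g_e=\min\{u_e,f^0_e\exp(x_e)\}$. We claim that
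$$(f^*_e-\gamma f_e)\,x_e\ \le\ 2f^*_e\ln m+f^0_e . \tag{2}$$

- If $x_e\ge2\ln m$, then $\gamma f_e\ge g_e\ge\min\{u_e,m^2f^0_e\}\ge f^*_e$ by Proposition 3.2. The left side is at most 0.
- If $0\le x_e<2\ln m$, the left side is at most $f^*_ex_e\le 2f^*_e\ln m$.
- If $x_e<0$, the left side is at most $2g_e|x_e|\le2f^0_e\,|x_e|\exp(-|x_e|)\le f^0_e$.

Now sum (2) over all edges and apply (1), with $y_v=\ln z_v$. Since $|f^0|\le M^*$, we get
$$(M^*-\gamma|f|)\ln z_s\ \le\ (2\ln m+1)\,rM^*\ \le\ 2r\ln(2m)\,M^* . \qquad ∎$$

## 4. Parallel approximate max-flow algorithm

### 4.1. The algorithm

Set
$$\lambda=1+\frac{\epsilon}{8r},\qquad T=\big\lceil 36\,r^2\epsilon^{-2}\ln(2m)\big\rceil .$$

**Algorithm 4.1** [Find a near-maximum flow]

i. Compute the base flow $f^0$, and set $z_v\leftarrow1$ for all $v\in V$.

ii. **Repeat $T$ times:** compute the amounts $g$ induced by $z$. Then set $z_v\leftarrow\lambda z_v$ simultaneously for $v=s$ and for every internal $v$ with $g(\mathrm{in}(v))>g(\mathrm{out}(v))$.

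iii. Let $g$ be induced by the final labels. Compute $f$ by the following forward pass, and output it:
$$f_e=\rho_v\,g_e\quad(e\in\mathrm{out}(v)),\qquad\text{where }\ \rho_s=\lambda^{-2r}\ \text{ and }\ \rho_v=\frac{f(\mathrm{in}(v))}{g(\mathrm{out}(v))}\ \text{ for internal }v.$$

### 4.2. Correctness

For an internal vertex $v$, let $q_v=g(\mathrm{in}(v))/g(\mathrm{out}(v))$, where $g$ is induced by the current labels.

**Proposition 4.2** *Initially and after every iteration, $\lambda^{-2}\le q_v\le\lambda^2$ for all internal $v$.*

**Proof:** Initially $g=f^0$, so $q_v=1$. In an iteration each label is multiplied by 1 or by $\lambda$.

If $q_v>1$, then $z_v$ is multiplied by $\lambda$. Whatever the neighbors of $v$ do, each $g_e$ on $\mathrm{in}(v)$ is multiplied by a factor in $[\lambda^{-1},1]$, and each $g_e$ on $\mathrm{out}(v)$ by a factor in $[1,\lambda]$. Thus $q_v$ does not increase, and it stays above $\lambda^{-2}$.

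If $q_v\le1$, then $z_v$ is unchanged and the two ranges are exchanged. Thus $q_v$ does not decrease, and it stays at most $\lambda^2$. ∎

**Proposition 4.3** *The output $f$ is a flow, and $f\le g\le\lambda^{4r}f$.*

**Proof:** Conservation holds by the definition of $\rho_v$. For internal $v$,
$$\rho_v=q_v\cdot\frac{f(\mathrm{in}(v))}{g(\mathrm{in}(v))},$$
and the fraction is a weighted average of $\rho_w$ over the edges $(w,v)\in\mathrm{in}(v)$. Let $d$ be the length of a longest path from $s$ to $v$. Proposition 4.2 and induction on $d$ give $\lambda^{-2d}\le\rho_v/\rho_s\le\lambda^{2d}$. Since $d\le r$, we have $\lambda^{-4r}\le\rho_v\le1$. This proves the two inequalities, and $g\le u$ gives the capacity constraints. ∎

**Proposition 4.4** *The output satisfies $|f|\ge(1-\epsilon)M^*$.*

**Proof:** At termination $z_t=1$ and $z_s=\lambda^T$. Since $\ln\lambda\ge(\lambda-1)/\lambda\ge\epsilon/(9r)$, we have $\ln z_s\ge4r\epsilon^{-1}\ln(2m)$. Also $\gamma=\lambda^{4r}\le\exp(\epsilon/2)<2$. By Propositions 4.3 and 3.4,
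$$|f|\ \ge\ \exp(-\epsilon/2)\,(1-\epsilon/2)\,M^*\ \ge\ (1-\epsilon/2)^2M^*\ \ge\ (1-\epsilon)M^* . \qquad ∎$$

### 4.3. Complexity

**Proof of Theorem 1.2:** Propositions 4.3 and 4.4 show that the output is a flow of the required value. Sorting takes $O(\log m)$ prefix computations. Pruning and steps i and iii take $O(r)$ local steps, and each iteration of step ii takes $O(1)$ local steps. The total is $O(r^2\epsilon^{-2}\log m)$ prefix computations, each of which takes $O(m/p+\log m)$ time. We store $O(1)$ numbers per vertex and per edge. ∎

**Proof of Theorem 1.1:** Apply Theorem 1.2. For part i take $p=\lceil m/r\rceil$. The time is
$$O\big(r^2\epsilon^{-2}(r+\log m)\log m\big)=O(r^3\epsilon^{-2}\log^2m).$$
For part ii take $p=\lceil m/\log m\rceil$. The time is $O(r^2\epsilon^{-2}\log^2m)$, and $m\le n^2\le M(n)$ bounds both the processors and the space. In each case the time is within the stated bound. ∎

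### 4.4. Remarks

**Remark 4.5** [Fractional flows] Like the algorithm behind Theorem 1.1 in [4], Algorithm 4.1 may return a fractional flow when the capacities are integers. Rounding is a separate task, treated in [4, Section 5].

## 5. Open problems

**Fewer iterations.** Our iteration bound is the product of two factors of order $r\epsilon^{-1}$ and a logarithm. Proposition 3.4 needs $\ln z_s$ to reach order $r\epsilon^{-1}\log m$. Proposition 4.3 lets it grow only by order $\epsilon/r$ per iteration. Dinic's algorithm [5] needs only $O(r\epsilon^{-1})$ phases [4], although each phase is a global computation. We do not know whether an equally simple local rule can finish in $O(r\epsilon^{-1}\log m)$ iterations.

**Networks with cycles.** The proof of Proposition 4.2 does not use acyclicity, but step iii does. A comparably simple way to restore conservation in the presence of cycles might extend the method to general networks that have a near-maximum flow on short paths.
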